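# Exact and efficient confidence intervals for natural mediation effects under case-cohort sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether an immune marker mediates a vaccine's protection must be judged from few breakthrough cases, a small subcohort, and marker distributions that barely overlap. Available confidence intervals are justified only in large samples. We construct intervals for natural direct and indirect effects that have at least nominal coverage for every distribution and every sample size. They require no positivity condition on the marker, and no knowledge of the treatment, censoring or subcohort sampling probabilities. With discrete covariates, the same intervals agree to first order with the Wald interval based on the true efficient influence function. This remains true when disease is rare, the sampling fraction vanishes, and each stratum holds only slightly more than a logarithmic number of assayed participants. Lower bounds show that these requirements cannot be essentially weakened. The construction applies to any parameter that is the mean output of a program reading independent records.

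## 1. Introduction

An immune marker that carries a vaccine's protection can spare later vaccines a large efficacy trial. Natural direct and indirect effects are one way to quantify the evidence for such a marker. Because regulatory decisions may rest on this evidence, the stated confidence level needs to be right.

Benkeser, Díaz and Ran (2021) gave efficient one-step estimators of these effects under case-cohort sampling, building on Tchetgen Tchetgen and Shpitser (2012) and Rose and van der Laan (2011). Later work has examined identification (Fay and Follmann, 2023), changed the estimand to avoid positivity violations (He and Zhang, 2026), developed targeted estimators (Qiu et al., 2026), and allowed competing events (Deng et al., 2026). Inference in this literature is asymptotic, and the approximation can be poor. In the rarest-event simulation of Benkeser et al., nominal 95% intervals for the cross-world risk covered about 62% of the time with every learner.

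For a bounded mean, exact coverage and efficiency are known to be compatible (Romano and Wolf, 2000). The interval of Gaffke (2005) has both properties (Vlassis and Thomas, 2026; Ming et al., 2026). These results do not apply to a one-step estimator, whose summands are biased by an unknown second-order remainder. On a finite sample space one can instead maximize a p-value over nuisance parameters (Berger and Boos, 1994), but the dimension of that search grows with the number of strata. With many strata, minimax estimation rates are known for average treatment effects (Zeng et al., 2024; Tan and Syrgkanis, 2026). Those results do not supply exact, efficient intervals.

In this work we reduce the mediation problem exactly to inference on a bounded mean, with no first-order loss of information. Theorem 1 gives finite-sample coverage and Theorem 2 gives efficiency, both for a general class of parameters. Theorem 3 applies them to case-cohort trials with rare events and many strata. Theorem 4 gives the lower bounds.

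Several ingredients are borrowed. Programs that turn random draws into unbiased estimates are known as Bernoulli factories (Keane and O'Brien, 1994; Mossel and Peres, 2005), and ours uses inverse sampling (Haldane, 1945). Replaying logged data from queues appears in Mandel et al. (2016). We also use randomized bias correction (Rhee and Glynn, 2015) and incomplete U-statistics (Blom, 1976). Our contribution is a combination in which almost every record is used once. This gives independence and full efficiency together.

## 2. Background

### 2.1 Natural mediation effects

We follow the notation of Benkeser et al. (2021). The full data are $(W,A,S,C,CY)$, comprising covariates, binary vaccine assignment, marker, an indicator of complete follow-up, and a binary endpoint. Both $W$ and $S$ take values in Euclidean spaces. Let $\mu(w,s)\in[0,1]$ be a version of $P(Y=1\mid A=a_1,C=1,W=w,S=s)$, and put

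$$\psi(a_1,a_2)=E\big[E\{\mu(W,S)\mid A=a_2,W\}\big].$$

Under the usual causal assumptions, $\psi(1,0)/\psi(0,0)$ is the natural direct effect and $\psi(1,1)/\psi(1,0)$ is the natural indirect effect.

When positivity fails, $\psi(a_1,a_2)$ depends on the version chosen. Our coverage guarantee holds for every version, including the one that equals the counterfactual risk.

### 2.2 Two-phase sampling designs

We observe $n$ independent records $O=(W,A,R,RS,C,CY)\sim P$, where $R$ indicates that the marker was assayed. Write $V=(W,A,C,CY)$. By design, $R$ is independent of $S$ given $V$. The probability $g_R(V)=P(R=1\mid V)$ is positive, and it equals one for cases ($CY=1$). Coverage requires no other assumption.

We write $P_w$ and $E_w$ for the law of a record, and its expectation, given $W=w$.

### 2.3 Review of exact inference for a mean

Let $Z_0,Z_1,\ldots$ be independent standard exponential variables, independent of the data, and let $P_Z$ denote probability over them alone. We use the following theorem of Vlassis and Thomas (2026). If $X_1,\ldots,X_n$ are independent, $X_i\ge-c$ for some $c>0$, and $EX_i\le0$, then

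$$p=P_Z\Big(\sum_{i=1}^nZ_iX_i\le cZ_0\Big)\quad\text{satisfies}\quad P(p\le\alpha)\le\alpha\quad\text{for all }\alpha\in[0,1].\tag{1}$$

This is their statement applied to the nonnegative variables $1+X_i/c$. It is restated in Ramdas and Martinez-Taboada (2026, Appendix B).

## 3. Methods

### 3.1 Parameters defined by simulators

A *simulator* reads a sequence of records up to a stopping time $N\in\{1,2,\ldots,\infty\}$. If it halts, it returns a number $F\in[0,1]$ determined by the records read. Set $F^-=F^+=F$ if it halts, and $F^-=0$, $F^+=1$ otherwise. The simulator *brackets* $\psi$ if, when it is fed independent draws from $P_w$,

$$\int E_wF^-\,dP_W(w)\ \le\ \psi\ \le\ \int E_wF^+\,dP_W(w).$$

With discrete variables, the longitudinal g-formula and the front-door formula both have simulators. Each conditional distribution in the formula is sampled by waiting for a record with the required conditioning values.

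For $\psi(a_1,a_2)$, fix an integer $\ell\ge1$. Call a record *eligible* if $A=a_1$ and $C=1$.

1. Read to the first record with $A=a_2$. If it was assayed, let $s$ be its marker. Otherwise let $s$ be the marker of the next assayed record with the same $V$.
2. Read on to the first assayed eligible non-case with $S=s$. Let $G$ count the eligible cases with $S=s$ passed on the way.
3. For $j=1,\ldots,G$, read on until $\ell$ further eligible non-cases have appeared. Let $\tilde g_j$ be the fraction of them that were assayed. Return $F=1-\prod_{j\le G}(1-\tilde g_j)$.

The last step undoes the oversampling of cases without inverse weighting. Lemma 1 in Appendix A shows that this simulator always brackets $\psi(a_1,a_2)$.

With complete follow-up, $\psi(a,a)$ also has an *averaging simulator*, which returns the mean of $Y$ over the first $\ell$ records in arm $a$.

### 3.2 An exact confidence interval

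Our target is $\gamma=\psi/\psi'$, where $\psi$ and $\psi'>0$ are each bracketed by a simulator. Primes refer to the second simulator. For a single risk, the second simulator reads one record and returns 1.

Choose $\varepsilon\in(0,1/2)$ and an integer $b\ge2$. Put $\eta=(1-\varepsilon)/b$ and $r=\lceil\varepsilon^{-2}\rceil$.

*Pilot.* Use the first $\lfloor\varepsilon n\rfloor$ records to fit functions $\hat m,\hat m'$ of $w$ with values in $[0,1]$. Any learner is allowed. The *default pilot* cuts each stratum's records into complete blocks of length $b$ and runs the simulator once on each. It averages the outputs of the runs that halt within their block, and returns zero if there are none.

*Queues.* Index the remaining records by $i=1,\ldots,n_1$. Sort them into one queue for each value of $W$, preserving their order.

*Replays.* For each $i$ in turn, draw an independent $B_i\sim\text{Bernoulli}(\eta)$. If $B_i=1$, the first $b$ records left in queue $W_i$ form a *batch*. Draw $r$ independent uniform shuffles of the batch. Run both simulators on each shuffle, followed by the rest of the queue in its original order.

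If every run halts, let $\bar F_i^-=\bar F_i^+$ be the average output, and delete the batch and all further records read. If the queue is too short, the replay *fails*: set $\bar F_i^-=0$ and $\bar F_i^+=1$, and empty the queue. Define $\bar F_i'^{\pm}$ in the same way.

*Pseudo-observations.* Set

$$\Xi_i^\pm=\hat m(W_i)+\frac{B_i}{\eta}\{\bar F_i^\pm-\hat m(W_i)\},\tag{2}$$

and define $\Xi_i'^{\pm}$ likewise. All of these lie in $[-1/\eta,1/\eta]$. For $t\ge0$ let

$$p^-(t)=P_Z\Big\{\sum_iZ_i(\Xi_i^--t\,\Xi_i'^{+})\le\frac{1+t}{\eta}Z_0\Big\},$$

$$p^+(t)=P_Z\Big\{\sum_iZ_i(t\,\Xi_i'^{-}-\Xi_i^+)\le\frac{1+t}{\eta}Z_0\Big\}.$$

The confidence limits are

$$\gamma^-=\inf\{t\ge0:p^-(t)>\alpha/2\},\qquad\gamma^+=\sup\{t\ge0:p^+(t)>\alpha/2\}.$$

**Theorem 1.** *For every $P$, $n$, $\varepsilon$, $b$ and pilot learner,*

$$P(\gamma^->\gamma)\le\alpha/2\qquad\text{and}\qquad P(\gamma^+<\gamma)\le\alpha/2.$$

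*In particular, this holds for each $\psi(a_1,a_2)$, and for the natural direct and indirect effects whenever their denominators are positive.*

The proof is in Appendix A. With endless queues, the pseudo-observations would be independent and identically distributed, with means that bracket the target. Running out of records can only widen the interval.

### 3.3 Efficiency

We now let $P$, the simulators and the tuning constants vary with $n$. Suppose $W$ takes $J$ values, the least likely having probability $p_*$. Write $m(w)=E_wF$. Let $D$ and $D'$ be the nonparametric efficient influence functions of $\psi$ and $\psi'$, and put $\sigma^2=\operatorname{var}(D-\gamma D')$. The efficiency bound for $\gamma$ is then $\sigma^2/\psi'^2$.

**Theorem 2.** *Use the default pilot, let $\varepsilon\to0$, and assume the following conditions.*

- *A1. For every $w$ and both simulators, $E_we^{N/(\varepsilon b)}\le2$ and $E_w[\{F-m(w)\}^2e^{N/(\varepsilon b)}]\le v$, where $\varepsilon^2bv=o(\sigma^2)$.*
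- *A2. $\varepsilon^3np_*/(b\log 2J)\to\infty$.*
- *A3. $b=o(n^{1/2}\sigma)$, $\sigma^2=O(\psi)$ and $\psi=O(\psi')$.*

*Then*

$$\gamma^\pm=\gamma+\frac1{n\psi'}\sum_{i=1}^n(D-\gamma D')(O_i)\pm z_{1-\alpha/2}\frac{\sigma}{n^{1/2}\psi'}+o_p\Big(\frac{\sigma}{n^{1/2}\psi'}\Big),\tag{3}$$

*where the sum runs over all $n$ records. The sum, divided by $n^{1/2}\sigma$, converges in distribution to a standard Normal variable.*

Condition A1 controls the running time and variability of the simulators, and implies that $D$ and $D'$ exist. Condition A2 keeps the queues from running out. Condition A3 makes each pseudo-observation negligible.

Consider a fixed law with finitely many strata and $\sigma,\psi,\psi'>0$. If the running times have an exponential moment, all three conditions hold with $b=\lceil n^{1/4}\rceil$ and $\varepsilon=n^{-1/6}$. The analyst never has to derive an influence function.

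For vaccine trials, let $\rho\in(0,1]$ be the scale of the risk and $g\in(0,1]$ the scale of the sampling fraction. Both may tend to zero. Define

$$k=n\rho,\qquad L=ngp_*.$$

Up to constants, $k$ is the expected number of cases and $L$ is the expected number of assays in the smallest stratum.

**Theorem 3.** *Let $\gamma$ be $\psi(1,0)$ or a natural direct or indirect effect. Assume the following for a fixed constant $K$, every $w$, and each pair $(a_1,a_2)$ that appears in $\gamma$.*

- *B1. The probabilities $P_w(A=a_2,C=c)$, $c=0,1$, are not both zero, and each is zero or at least $1/K$. Also $P(A=a_1,C=1,S=s\mid W=w)\ge1/K$ for almost every $s$ under the law of $S$ given $A=a_2,W=w$.*
- *B2. $\rho/K\le P(Y=1\mid W,A,S,C=1)\le\min(K\rho,1-1/K)$.*
- *B3. $g\le g_R\le Kg$ when $CY=0$, and $\rho\le Kg$.*
- *B4. $\sigma^2\ge\rho/K$.*

*Suppose that*

$$L/\log2J\to\infty\qquad\text{and}\qquad gk^{1/2}\to\infty.\tag{4}$$

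*Take $\ell=\lceil1/g\rceil$ and $b=\lceil\varepsilon^{-3/2}/g\rceil$, where $\varepsilon\to0$ and $\varepsilon^5\min(L/\log2J,\,gk^{1/2})\to\infty$. Then (3) holds with the default pilot. If follow-up is complete and the averaging simulator is used for $\psi(a,a)$, B1 is needed only for $(1,0)$.*

When censoring does not depend on $S$, the influence functions here are those of Benkeser et al. (2021), so the exact interval attains their bound. The last sentence of the theorem covers a continuous vaccine response with an atom at zero and no response under placebo.

For comparison, take balanced strata with $g$ and $\rho$ fixed. Saturated regressions then meet the customary $n^{-1/4}$ rate conditions only if $J=o(n^{1/2})$. Theorem 3 allows $J=o(n/\log n)$.

### 3.4 Necessity of the conditions

**Theorem 4.** *Let $\gamma=\psi=\psi(1,0)$, $K\ge8$, $\rho\le\min(1/2,Kg)$ and $k\to\infty$. Let $\mathcal P_n$ contain the laws that satisfy B1–B4 and $ngp_*\ge L$.*

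*(a) If $g$ is fixed and $1\le L=o(\log n)$, then for every $\delta>0$,*

$$\liminf_n\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P_n}P(|\hat\psi-\psi|>\rho n^{-\delta})\ge1/2.$$

*(b) Let $U$ be an upper limit with coverage at least $1-\alpha\ge1/2$ for all laws and versions in Section 2. For large $n$, every $P\in\mathcal P_n$ satisfies*

$$P\{U\ge\psi+1/(4K^3ng)\}\ge1/4.$$

The efficient standard error has order $\rho k^{-1/2}$. Suppose $k$ grows like a power of $n$. Part (a) then shows that, with sublogarithmic strata, no estimator attains that rate uniformly, even under strong positivity. Thus at a fixed sampling fraction, exact efficient intervals and efficient point estimators have the same logarithmic threshold.

Part (b) shows that if $gk^{1/2}\to0$, every exact upper limit exceeds $\psi$ by an unbounded number of standard errors with probability at least $1/4$.

## 4. Practical considerations in the context of COVID vaccines

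First, the total number of breakthrough cases can overstate the available information. In the vaccine simulation of Benkeser et al. (2021), $\psi(1,0)$ is a standardized risk among vaccinees with $S=0$. Their rarest setting has about 10.6 vaccine cases. Direct calculation from their model gives an expected 0.99 cases with $S=0$. The chance of seeing at least one is about $1-e^{-0.99}=0.63$, which suggests an explanation for the reported coverage of 0.62. Their setting with 58 vaccine cases has only about 5.4 with $S=0$. Theorem 1 does not require the analyst to decide whether such counts suffice.

Second, the auxiliary randomness can be removed by the quantile device of Rüger (1978). Fix $\beta\in(0,1)$ and replace $\alpha$ by $\alpha(1-\beta)$. Report the $\beta$-quantile of $\gamma^-$ over random orderings of the records, coins and shuffles. If this exceeds $\gamma$, then $\gamma^->\gamma$ has conditional probability at least $1-\beta$ given the data. By Markov's inequality, that happens with probability at most $\alpha/2$. The upper limit is treated symmetrically.

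Third, the proportion mediated is a function of the two natural effects. A union bound therefore gives it an exact confidence set. We do not claim that this set is efficient.

## 5. Discussion

Natural mediation effects under case-cohort sampling admit intervals that always cover and that attain the efficiency bound under nearly minimal conditions on stratum size. The argument uses only the existence of a simulator, so it extends well beyond mediation.

Some limits should be noted. Efficiency requires discrete strata and atoms at the relevant marker values. With a continuous covariate, the interval for a risk is valid but uninformative. Records are assumed independent, which excludes subcohorts of fixed size. Theorem 4(a) treats a fixed sampling fraction, and the case $L\asymp\log n$ is not settled. Finally, we have not tuned constants or run simulations, and we expect wide intervals at the event counts of Section 4.

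## Appendix A. Proof of exact coverage

**Lemma 1.** *The three-step simulator brackets $\psi(a_1,a_2)$.*

*Proof.* Fix $w$. If $P_w(A=a_2)=0$, the simulator never halts and its bracket is $[0,1]$. Otherwise, since $R$ is independent of $S$ given $V$, Step 1 draws $s$ from the law of $S$ given $A=a_2,W=w$.

Condition on $s$. If assayed eligible non-cases with $S=s$ have probability zero, the simulator never halts, and $0\le\mu(w,s)\le1$ gives the claim.

Otherwise it halts almost surely, and $\mu=\mu(w,s)<1$ is uniquely determined. Let $g_w$ be the sampling probability of an eligible non-case. Then $P(G=j)=(1-\theta)\theta^j$, where $\theta=\mu/\{\mu+g_w(1-\mu)\}$. Given $G$, the $\tilde g_j$ are independent with mean $g_w$. Hence

$$E(1-F\mid s)=E(1-g_w)^G=\frac{1-\theta}{1-\theta(1-g_w)}=1-\mu.$$

Averaging over $s$ and $w$ completes the proof. ∎

*Proof of Theorem 1.* Condition on the pilot. We build the remaining data from an ideal experiment.

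Draw the labels $W_i$, the coins $B_i$ and the shuffles. Give each $i$ a private infinite stream of independent records from $P_{W_i}$. If $B_i=1$, perform the replay on this stream. Let $T_i\le\infty$ be the maximum of $b$ and the $2r$ running times. Define ideal variables $\Xi_{*i}^\pm$ and $\Xi_{*i}'^{\pm}$ by (2), using the averages of $F^\pm$ and $F'^{\pm}$ over the runs.

The ideal vectors are independent and identically distributed. Shuffling the first $b$ records does not change the law of a stream, so

$$E\Xi_{*i}^-\le\psi\le E\Xi_{*i}^+,\qquad E\Xi_{*i}'^{-}\le\psi'\le E\Xi_{*i}'^{+}.\tag{5}$$

For each observed $w$, concatenate in order of $i$ the first $T_i$ records of the streams with $W_i=w$ and $B_i=1$. Stop at the first infinite piece. If there is none, append a fresh infinite stream from $P_w$.

Given the labels, coins and shuffles, each $T_i$ is a stopping time of its own stream. The concatenated sequence therefore consists of independent draws from $P_w$, and the sequences for different $w$ are independent. Assign its first $n_w$ entries, in order, to the $n_w$ participants with $W_i=w$. The resulting data have law $P^{n_1}$ and are independent of the coins and shuffles.

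On these data, replay $i$ coincides with its ideal counterpart if piece $i$ ends within the first $n_w$ positions. Otherwise it fails. In both cases,

$$\Xi_i^-\le\Xi_{*i}^-\qquad\text{and}\qquad\Xi_i^+\ge\Xi_{*i}^+,$$

and the same holds with primes.

By (5), the variables $\Xi_{*i}^--\gamma\Xi_{*i}'^{+}$ satisfy the hypotheses of (1) with $c=(1+\gamma)/\eta$. Their p-value is at most $p^-(\gamma)$. Hence

$$P(\gamma^->\gamma)\le P\{p^-(\gamma)\le\alpha/2\}\le\alpha/2.$$

The same argument applied to $\gamma\Xi_{*i}'^{-}-\Xi_{*i}^+$ handles the upper limit. ∎

## Appendix B. Proof of efficiency

We write $\|\cdot\|$ for the $L^2$ norm and $\lesssim$ for inequality up to a constant that does not depend on $n$ or $w$.

**Lemma 2.** *Fix $w$ and write $m=E_wF$. Suppose that $E_we^{N/\tau}\le2$ and $E_w\{(F-m)^2e^{N/\tau}\}\le v$. Then $P_w\mapsto E_wF$ is pathwise differentiable, and its mean-zero gradient $\varphi$ satisfies $\|\varphi\|^2\lesssim\tau v$. An ideal replay on the stream $O_1,O_2,\ldots$ satisfies*

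$$\Big\|\bar F-m-\frac1b\sum_{i=1}^b\varphi(O_i)\Big\|^2\lesssim\frac vr+\frac{v\tau^2}{b^2}.$$

*Proof.* Since $N\ge1$, we have $\tau>1$. Let $d=\lceil\tau\rceil\le2\tau$ and

$$F_j=(F-m)1\{(j-1)d<N\le jd\}.$$

Then $F-m=\sum_jF_j$, the term $F_j$ depends only on the first $jd$ records, and $\|F_j\|^2\le ve^{-(j-1)}$. Put

$$\varphi_j(o)=\sum_{i\le jd}\{E(F_j\mid O_i=o)-EF_j\}.$$

The centered projections of $F_j$ on single records are orthogonal. Cauchy–Schwarz therefore gives $\|\varphi_j\|^2\le jd\|F_j\|^2$. Thus $\varphi=\sum_j\varphi_j$ converges and $\|\varphi\|^2\lesssim\tau v$.

Consider a path $(1+th)P_w$, with $h$ bounded and of mean zero. For small $t$ the simulator still halts almost surely, because $P_t(N>u)\le2(1+|t|\|h\|_\infty)^ue^{-u/\tau}$. The expectation of $F_j$ along the path is a polynomial in $t$, with derivative $E(\varphi_jh)$ at zero. For complex $t$ it is bounded by $(1+|t|\|h\|_\infty)^{jd}\|F_j\|$. These bounds are summable on a small disc, so we may differentiate term by term. Hence $\varphi$ is the gradient.

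Let $U_j$ be the average of $F_j$ over all orderings of the first $b$ records. We claim that

$$\Big\|U_j-EF_j-\frac1b\sum_{i\le b}\varphi_j(O_i)\Big\|\le\frac{2jd}b\|F_j\|.\tag{6}$$

If $jd\le b$, then $U_j$ is a U-statistic of degree $jd$, and the subtracted terms are its constant and linear parts. In the decomposition of Hoeffding (1948), its order-$c$ variance equals that of the symmetrized kernel multiplied by $\binom{jd}{c}/\binom bc\le(jd/b)^c$. Summing over $c\ge2$ proves (6). If $jd>b$, the triangle inequality bounds the left side by $\{1+(jd/b)^{1/2}\}\|F_j\|$, which also suffices.

Summing (6) over $j$ gives a bound of order $\tau v^{1/2}/b$. Finally, given the stream, $\bar F-m$ is an average of $r$ independent terms with mean $\sum_jU_j$. This adds at most $v/r$ to the squared error. ∎

Regard $\varphi$ as a function of the whole record, including $W$. Since $\psi=\sum_wP(W=w)m(w)$, its nonparametric efficient influence function is

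$$D=\varphi+m(W)-\psi.$$

*Proof of Theorem 2.* We use the coupling of Appendix A and write $p_w=P(W=w)$. By A1, all ideal runs halt, so the upper and lower ideal variables coincide. Call them $\Xi_{*i}$ and $\Xi'_{*i}$. Note that $\gamma=O(1)$, $\varepsilon b>1$ and $1/\eta\le2b$.

*Step 1: the pilot.* A run halts within its block with probability at least $1-2e^{-1/\varepsilon}$. By A2, Chernoff's inequality and a union bound, every stratum has at least a constant multiple of $\varepsilon np_*/b$ halting runs, with probability tending to one.

Given their number, the outputs are independent draws of $F$ conditional on $N\le b$. For small $\varepsilon$ their variance is at most $2v$, and their bias is at most

$$2\,|E_w\{(F-m)1(N>b)\}|\le2(ve^{-1/\varepsilon})^{1/2}.$$

Therefore

$$\|\hat m-m\|^2=O_p\Big(ve^{-1/\varepsilon}+\frac{vb}{\varepsilon np_*}\Big)=O_p(\varepsilon^2v).\tag{7}$$

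The same holds for $\hat m'$. Moments below are conditional on the pilot.

*Step 2: no replay fails.* For $x\ge0$, A1 gives $P\{T_i>b(1+x)\}\le4re^{-(1+x)/\varepsilon}$. Put $u=\varepsilon/2$. Integrating this tail bound shows that, for small $\varepsilon$,

$$Ee^{uT_i/b}\le e^u(1+\varepsilon^2u)\le1+u+u^2+2\varepsilon^2u.$$

Since $\eta=(1-\varepsilon)/b$, it follows that

$$E\{e^{u(B_iT_i-1)/b}\mid W_i=w\}\le\exp\Big\{\frac{(1-\varepsilon)(u+u^2+2\varepsilon^2u)-u}b\Big\}\le e^{-\varepsilon^2/(8b)}.$$

The excess of demand over supply in queue $w$ is $H_w=\sum_i1(W_i=w)(B_iT_i-1)$. By independence,

$$Ee^{uH_w/b}\le\exp\{-\varepsilon^2n_1p_w/(16b)\}.\tag{8}$$

By A2, $\sum_wP(H_w>0)\to0$. With probability tending to one, all pseudo-observations thus equal their ideal versions. Inequality (8) also gives $E(H_w)_+\le2b/\varepsilon$.

*Step 3: linearization.* Put $X_i=\Xi_{*i}-\gamma\Xi'_{*i}$, $M=m-\gamma m'$ and $f=\varphi-\gamma\varphi'$. Then $D-\gamma D'=M(W)+f$, and

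$$X_i=M(W_i)+\frac{B_i}{1-\varepsilon}\sum_{o\in\text{batch }i}f(o)+e_i.\tag{9}$$

The $e_i$ are independent with mean zero. By (7) and Lemma 2 with $\tau=\varepsilon b$,

$$Ee_i^2=O_p(\varepsilon^2v/\eta)=o_p(\sigma^2).$$

The other terms of (9) have total variance $\|M\|^2+\|f\|^2/(1-\varepsilon)$. Hence $EX_i=0$ and $EX_i^2=\sigma^2\{1+o_p(1)\}$.

Call one of the first $n_w$ records in queue $w$ *unused* if it belongs to no ideal batch. The number of unused records is at most

$$n_w-b\sum_i1(W_i=w)B_i+(H_w)_+.$$

Its expectation is at most $\varepsilon n_1p_w+2b/\varepsilon=o(np_w)$, uniformly in $w$.

Given the labels, coins and shuffles, whether a record is unused is determined by the earlier records in its queue. Since $E_wf=0$, the sum of $f$ over unused records is a sum of martingale differences. Its second moment is $\sum_wo(np_w)E_wf^2=o(n\sigma^2)$.

The sum of $D-\gamma D'$ over pilot records has variance at most $\varepsilon n\sigma^2$. Summing (9) therefore gives

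$$\sum_{i=1}^{n_1}X_i=\sum_{i=1}^n(D-\gamma D')(O_i)+o_p(n^{1/2}\sigma),\tag{10}$$

where the right side runs over all records.

*Step 4: inversion.* By A3, $|X_i|\lesssim b=o(n^{1/2}\sigma)$. Thus $\sum_iX_i/(n_1^{1/2}\sigma)$ is asymptotically standard Normal, and Chebyshev's inequality gives $\sum_iX_i^2/(n_1\sigma^2)\to1$ in probability.

When no replay fails, the event defining $p^-(t)$ is $Q_1\le(t-\gamma)Q_2$, where

$$Q_1=\sum_iZ_iX_i-\frac{1+\gamma}\eta Z_0,\qquad Q_2=\sum_iZ_i\Xi'_{*i}+\frac{Z_0}\eta.$$

By the Berry–Esseen inequality, the conditional law of $(Q_1-\sum_iX_i)/(n_1^{1/2}\sigma)$ converges in probability to the standard Normal law.

The decomposition (9), applied to the second simulator alone, gives

$$E\Xi_{*i}'^{2}\lesssim\psi'+\varepsilon bv+o_p(\sigma^2)=O_p(b\psi').$$

By A3, $n\psi'/b^2\to\infty$. Hence $Q_2/(n_1\psi')\to1$ in probability. Writing $\Phi$ for the standard Normal distribution function, we obtain

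$$\sup_{t\ge0}\Big|p^-(t)-\Phi\Big(\frac{(t-\gamma)n_1\psi'-\sum_iX_i}{n_1^{1/2}\sigma}\Big)\Big|=o_p(1).$$

The restriction $t\ge0$ is immaterial, because A3 implies $n^{1/2}\psi/\sigma\to\infty$. Inverting, and using (10) and $n_1/n\to1$, proves (3) for $\gamma^-$. The argument for $\gamma^+$ is symmetric. ∎

*Proof of Theorem 3.* Put $\lambda=cg$, where $c>0$ is small and depends only on $K$. We first show that

$$E_we^{\lambda N}\le2,\qquad E_w[\{F-m(w)\}^2e^{\lambda N}]\lesssim g\rho.\tag{11}$$

A geometric waiting time with success probability $\theta>\lambda$ has moment generating function at most $(1-\lambda/\theta)^{-1}$ at $\lambda$. Step 1 of the simulator involves at most two waits, each with $\theta\ge g/K^2$. It therefore contributes a factor of at most $(1-cK^2)^{-2}$. The bounds for the later steps will be uniform in $s$.

Each block in Step 3 consists of $\ell$ waits with $\theta\ge1/K^2$. Its length is independent of $\tilde g_j$ and has moment generating function $x\le(1-K^2\lambda)^{-\ell}$ at $\lambda$. Since $\lambda\ell\le2c$, we have $x\to1$ uniformly as $c\to0$. Also $E\tilde g_j^2\le g_w^2+g_w/\ell\lesssim g^2$.

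In Step 2, a record ends the wait with probability $\theta\ge g/K^2$ and adds to $G$ with probability $a\le K\rho$. Thus $a/\theta\le K^3\rho/g\le K^4$. If $N_2$ is the length of this step, then

$$\Gamma(x):=E(x^Ge^{\lambda N_2})=\frac\theta{\theta-(1-e^{-\lambda})-a(x-1)}.$$

As $c\to0$, this tends to one uniformly, which proves the first part of (11). For small $c$, applying $x\,d/dx$ twice gives

$$E(G^2x^Ge^{\lambda N_2})\lesssim a/\theta\lesssim\rho/g.$$

Since $F\le\sum_{j\le G}\tilde g_j$, we obtain $E_w(F^2e^{\lambda N})\lesssim g\rho$. Together with $m(w)^2\le K^2\rho^2\lesssim g\rho$, this proves (11).

For the averaging simulator, $N$ is a sum of $\ell$ waits with $\theta\ge1/K$. Its output is independent of $N$ and has variance at most $K\rho/\ell$. So (11) holds for it too, and trivially for the constant simulator.

Eventually $\varepsilon b\ge1/\lambda$. Thus A1 holds with $v\asymp g\rho$, because $\varepsilon^2bv\lesssim\varepsilon^{1/2}\rho=o(\sigma^2)$. The quantity in A2 has order $\varepsilon^{9/2}L/\log2J$, which diverges.

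For A3, we have $b\lesssim\varepsilon^{-3/2}/g=o(k^{1/2})$ and $n\sigma^2\ge k/K$. By B2, $\psi\asymp\rho\lesssim\psi'$. Finally, Lemma 2 with $\tau=1/\lambda$ gives $\sigma^2\lesssim\rho$. Theorem 2 now applies. ∎

## Appendix C. Proof of the lower bounds

Part (a) uses Chebyshev moment matching, in the manner of Wu and Yang (2019) and Zeng et al. (2024).

*Proof of Theorem 4(a).* Take complete follow-up and $g_R=g$ for non-cases. We give the estimator every marker, which can only help it. Put

$$I=\lfloor n/\log n\rfloor,\qquad d=\lceil15\log n\rceil,\qquad q=\frac L{2g\log n}.$$

Then $q\to0$, so we may assume $q\le1/8$.

Let $x_0,\ldots,x_d$ be the extreme points of the degree-$d$ Chebyshev polynomial rescaled to $[2q,1/2]$. Lagrange interpolation gives coefficients $c_l$ such that

$$\sum_lc_lh(x_l)=h(q)\quad\text{for every polynomial }h\text{ of degree at most }d.\tag{12}$$

The $c_l$ alternate in sign. Hence $\Lambda=\sum_l|c_l|$ is the absolute value at $q$ of the rescaled Chebyshev polynomial, and

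$$\Lambda\le\cosh\{d\operatorname{arccosh}(1+8q)\}\le e^{4d\sqrt q}=n^{o(1)}.$$

Independently for $j=1,\ldots,I$, draw $(\pi_j,\zeta_j)=(x_l,\operatorname{sign}c_l)$ with probability $|c_l|/\Lambda$. For $\omega\in\{-1,1\}$, define a law as follows.

- Let $W=(j,u)$, with $j$ uniform, $u\in\{0,1\}$ and $P(u=0\mid j)=\pi_j$. Let $A$ be an independent fair coin.
- Placebo recipients have $S=0$. Vaccinees have a binary marker, equal to zero with probability $(\pi_j-q)/(2\pi_j)$ if $u=0$, and with probability $1/2$ if $u=1$.
- The risk is $\rho(1+\omega\zeta_j/2)$ for vaccinees with $u=0$ and $S=0$. It is $\rho$ for everyone else.

These laws satisfy B1–B3, and $ngp_*\ge2qng/I\ge L$. For B4, the outcome term of the full-data influence function has a weight of mean one, and its residual has conditional variance at least $\rho/8$. Two-phase sampling cannot reduce the bound, so $\sigma^2\ge\rho/8$.

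Given $j$, the probability of each possible record is affine in $\pi_j$ and $\omega\zeta_j(\pi_j-q)$. Consider the likelihood of at most $d$ records from group $j$. Its part that is odd in $\omega$ equals $\omega\zeta_jh(\pi_j)$, where $h$ has degree at most $d$ and $h(q)=0$. By (12), this part averages to zero.

The two mixtures therefore agree unless some group has more than $d$ records. Each group has expected size at most $2\log n$, so that event has probability at most $I(2e/15)^d\to0$.

On the other hand,

$$\omega(\psi-\rho)=\frac\rho{2I}\sum_j\pi_j\zeta_j,\qquad E(\pi_j\zeta_j)=\frac q\Lambda=n^{-o(1)}.$$

By Chebyshev's inequality, $\omega(\psi-\rho)\ge\rho q/(4\Lambda)>\rho n^{-\delta}$ with probability tending to one. An estimator accurate to $\rho n^{-\delta}$ would then reveal $\omega$. No test does so with average success probability above $1/2+o(1)$. ∎

*Proof of Theorem 4(b).* Choose a marker value $s_*$ that has probability zero under $P$. Let $x=1/(4Kng)$, which is below one for large $n$.

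Form $P'$ by independently replacing, with probability $x$, the marker of each placebo recipient with $CY=0$ by $s_*$. Choose the version with $\mu(w,s_*)=1$. By B1 and B2, the target increases by at least $x/K^2$.

The observed data change only if an altered participant is assayed, which has probability at most $nxKg=1/4$. Coverage under $P'$ gives

$$P(U\ge\psi+x/K^2)\ge1-\alpha-1/4\ge1/4.\qquad∎$$
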